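# Dimension reduction for regression: the cost of an unrestricted link

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a Lipschitz regression function on $[0,1]^p$ have the form $r=f\circ\varphi$, where $\varphi$ takes values in $\mathbb R^d$. Risk bounds for this model usually assume that the link $f$ is regular. We determine how much that assumption is worth. Without it, the minimax risk attached to a polynomial map $\varphi$ is of order $(V(\varphi)/n)^{2/(2+d)}$, for an explicit *reduced volume* $V(\varphi)$. The supremum of $V$ over maps of degree $D$ is bounded when $d=1$, and has exact order $D^{p-d}$ when $d\ge2$. For $d\geq 2$, the minimax risk over additive maps of degree $D$, or over ReLU networks with one hidden layer of $D$ units, is of order
$$\min\big\{(D^{p-d}/n)^{2/(2+d)},\ n^{-2/(2+p)}\big\}$$
uniformly in $n$ and $D$. The same holds over all polynomial maps of degree $D$, outside a logarithmic window of values of $D$. The lower bounds hold when $\varphi$ is known. The upper bounds are attained by one estimate that knows none of $\varphi$, $d$ and $D$.

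**Index Terms** — Dimension reduction, regression, link function, minimax risk, polynomial maps.

**AMS Classification** – 62G08, 62H12, 14P10.

## 1 Introduction

A Lipschitz regression function $r(x)=\mathbb E(Y|X=x)$ of $p$ variables can be estimated from $n$ observations with squared error $n^{-2/(2+p)}$, and no better in general. Paris (2013, 2014) obtains faster rates from the basic assumption that
$$\mathbb E(Y|\varphi(X))=\mathbb E(Y|X)$$
for some $\varphi$, with $d$-dimensional range, in a given class of nonlinear maps. This gives a factorization $r=f\circ\varphi$ with no information on the link $f$. He then adds an assumption (A1), described as "slightly stronger", which places $f$ in a fixed Lipschitz ball. For bounded classes of moderate entropy, the rate becomes $n^{-2/(2+d)}$.

Regularity of the link is also assumed in the theory of composite functions (Juditsky et al, 2009; Baraud and Birgé, 2014; Schmidt-Hieber, 2020) and in models where $\varphi$ projects onto a manifold (Cloninger and Klock, 2021; Wu and Maggioni, 2026). Under (A1), the complexity of $\varphi$ has an *additive* cost. If $\varphi$ ranges over a bounded subset of a linear space of dimension $W$, the risk is at most of order
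$$n^{-2/(2+d)}+\frac{W\log n}{n}\tag{1.1}$$
(see Baraud and Birgé, 2014), and the second term disappears when $\varphi$ is known. Sufficiency, however, is a property of the $\sigma$-field generated by $\varphi(X)$ (Lee et al, 2013). It is unchanged by a one-to-one transformation of $\varphi$, whereas (A1) is not.

We therefore ask: *how many observations does (A1) save, compared with assuming only that $r$ is Lipschitz and factors through $\varphi$?*

For $d=1$, a bound of the form (1.1) survives. For $d\ge2$, the cost becomes *multiplicative*: in the worst case over maps of degree $D$, the sample size must be multiplied by a factor of order $D^{p-d}$, even when $\varphi$ is known. Consider, for instance, two additive features of degree about $n^{1/(2+p)}$. The rate is $n^{-1/2}$ under (A1), and it is $n^{-2/(2+p)}$ without it. Our main results are Theorem 4.2, which identifies the factor for each polynomial map, and Theorem 4.3, which gives the risk jointly in $n$ and $D$.

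The closest result we know is that of Tahmasebi and Jegelka (2023). For Sobolev functions invariant under a known compact group, they express the minimax risk through the dimension and the volume of the quotient. The reduced volume plays the same role for unknown fibers that need not be orbits. Our upper bounds use low-dimensional sets meeting every fiber, an idea from quantitative semialgebraic geometry (Yomdin and Comte, 2004; Lerario et al, 2024). They also use the penalization of Barron (1991) and the counting method of Warren (1968) and Goldberg and Jerrum (1995). The extremal polynomial maps are built from a hierarchical labelling of cells, in the spirit of Whitney (1935).

Section 2 introduces the model, and Section 3 studies the reduced volume. The estimate and the minimax results are in Section 4, followed by examples in Section 5. Section 6 contains the proofs, and Section 7 three technical lemmas.

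## 2 Model and tools

Let $\mathscr X=[0,1]^p$ and $1\le d\le p$. We observe $n\ge3$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\mathscr X\times[-1,1]$. The law $\mu$ of $X$ is arbitrary, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. The letters $c,C$ denote positive constants that **depend only on $p$** and may change from line to line. The Lebesgue measure of a set $E$ is $|E|$.

For a continuous map $\varphi:\mathscr X\to\mathbb R^d$, set
$$\mathscr M(\varphi):=\big\{r:\mathscr X\to[-1,1]\ :\ r\text{ is 1-Lipschitz and } r=f\circ\varphi\text{ for some function }f\big\}.$$
Thus $r$ is constant on the fibers $\varphi^{-1}(u)\subset\mathscr X$. We require the factorization at every point. With an arbitrary design, the almost sure version would be too weak, since a generic linear form is injective on any given finite support.

For a class $\mathscr F$ of maps, the minimax risk is
$$\mathscr R_n(\mathscr F):=\inf_{\tilde r}\ \sup\ \mathbb E\|\tilde r-r\|_\mu^2,$$
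the supremum being over all laws with $r\in\bigcup_{\varphi\in\mathscr F}\mathscr M(\varphi)$. The risk for a known map is $\mathscr R_n(\varphi):=\mathscr R_n(\{\varphi\})$. For an integer $D\ge1$, we consider three classes of maps into $\mathbb R^d$, with no bound on their coefficients:

- $\mathscr P_{D,d}$, the polynomial maps of degree at most $D$;
- $\mathscr A_{D,d}$, the maps in $\mathscr P_{D,d}$ of the additive form $\sum_{i=1}^p\varphi^{(i)}(x_i)$;
- $\mathscr N_{D,d}$, the networks $x\mapsto Ax+b+\sum_{j=1}^D v_j(\langle w_j,x\rangle+b_j)_+$.

Our main tool is a finite description of the fibers. Divide $\mathscr X$ into $k^p$ closed cubes of side $1/k$. The *fiber graph* $\Gamma_k(\varphi)$ has these cubes as vertices, and joins $Q$ to $Q'$ when $\varphi(Q)\cap\varphi(Q')\ne\emptyset$. In particular, cubes that touch are joined. If $g$ is $K$-Lipschitz and constant on the fibers, and if $x,x'$ lie in cubes at graph distance at most $j$, then
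$$|g(x)-g(x')|\le K(j+1)\sqrt p/k.\tag{2.1}$$
Let $\nu_k(\varphi)$ be the least number of graph balls of radius $2p+1$ that cover $\Gamma_k(\varphi)$. Finally, put $\mathscr G_k(\mathscr F):=\{\Gamma_k(\varphi):\varphi\in\mathscr F\}$.

## 3 The reduced volume

Let $\varphi:\mathscr X\to\mathbb R^d$ be a polynomial map of rank $d$, meaning that its differential is onto at some point. For $u\in\varphi(\mathscr X)$, define
$$\Delta(u):=\max\Big\{\big|\det\big(\partial_{i_1}\varphi(x^1),\dots,\partial_{i_d}\varphi(x^d)\big)\big|\ :\ x^1,\dots,x^d\in\varphi^{-1}(u),\ \ 1\le i_1,\dots,i_d\le p\Big\}.$$
The columns may come from different points, because each point of the fiber constrains the variation of $f$ near $u$. The *reduced volume* of $\varphi$ is
$$V(\varphi):=\int_{\varphi(\mathscr X)}\frac{\mathrm du}{\Delta(u)}>0.$$
This integral is unchanged by a smooth change of coordinates in $\mathbb R^d$.

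**Theorem 3.1.** *Let $V_{D,d}$ be the supremum of $V(\varphi)$ over the maps of rank $d$ in $\mathscr P_{D,d}$. Then $1\le V_{D,1}\le C$, whereas*
$$cD^{p-d}\le V_{D,d}\le CD^{p-d}\qquad\text{for }2\le d\le p.$$
*The lower bound is achieved by additive maps.*

The next two propositions bound the size and the number of the fiber graphs.

**Proposition 3.2.** *The following statements hold.*

(i) *If $\varphi\in\mathscr P_{D,d}\cup\mathscr N_{D,d}$, then $\nu_k(\varphi)\le CD^{p-d}k^d$ for all $k\geq1$.*

(ii) *If $\varphi$ is continuous and real valued, then $\nu_k(\varphi)\le Ck$ for all $k\geq1$.*

(iii) *If $\varphi:\mathscr X\to\mathbb R^d$ is polynomial of rank $d$, then*
$$cV(\varphi)\le\liminf_{k\to\infty}k^{-d}\nu_k(\varphi)\le\limsup_{k\to\infty}k^{-d}\nu_k(\varphi)\le CV(\varphi).$$

**Proposition 3.3.** *If $\mathscr F$ is a linear subspace of $\mathscr P_{D,d}$ of dimension $W\ge1$, then*
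$$\log\operatorname{Card}\mathscr G_k(\mathscr F)\le CW\log(2Dk).$$
*Moreover, $\log\operatorname{Card}\mathscr G_k(\mathscr N_{D,d})\le CD(D+\log k)$.*

## 4 Minimax estimation of the regression function

The estimate selects a function that is constant on the parts of a fiber graph. For each graph $\Gamma=\Gamma_k(\varphi)$, fix a partition of its vertices into $\nu_k(\varphi)$ parts, each contained in a ball of radius $2p+1$. Assigning boundary points to cubes by a fixed measurable rule turns this into a partition of $\mathscr X$.

Put $\kappa:=(2p+2)\sqrt p+1$. Let $\mathscr S(\Gamma)$ be the finite set of functions that are constant on each part, take values in $[-1,1]\cap k^{-1}\mathbb Z$, and differ by at most $2\kappa/k$ between touching cubes.

List the classes $\{\mathrm{id}\}$, $\mathscr P_{D,d}$, $\mathscr A_{D,d}$ and $\mathscr N_{D,d}$ as $\mathscr F_1,\mathscr F_2,\dots$, starting with $\{\mathrm{id}\}$ and proceeding by increasing $D$. A class with parameter $D$ then has index at most $CD$. Give a function $g$ the weight
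$$w(g):=\sum_{j,k\ge1}\frac{1}{4j^2k^2\operatorname{Card}\mathscr G_k(\mathscr F_j)}\sum_{\Gamma\in\mathscr G_k(\mathscr F_j)}\frac{\mathbf 1\{g\in\mathscr S(\Gamma)\}}{\operatorname{Card}\mathscr S(\Gamma)}.$$
The weights sum to less than 1, so the following minimum is attained. Breaking ties in a fixed order, define
$$\hat r:=\underset{g:\,w(g)>0}{\arg\min}\ \Big\{\sum_{i=1}^n(Y_i-g(X_i))^2+32\log\frac1{w(g)}\Big\}.\tag{4.1}$$

**Proposition 4.1.** *If $\varphi\in\mathscr F_j$ and $r\in\mathscr M(\varphi)$, then for every $k\geq1$,*
$$\mathbb E\|\hat r-r\|_\mu^2\le C\Big\{\frac1{k^2}+\frac{\nu_k(\varphi)+\log\operatorname{Card}\mathscr G_k(\mathscr F_j)+\log(jk)}{n}\Big\}.$$

For a fixed map, the effective sample size is $n/V(\varphi)$, whether or not the map is known.

**Theorem 4.2.** *Let $\varphi:\mathscr X\to\mathbb R^d$ be polynomial of rank $d$. There is $n_0(\varphi)$ such that, for $n\ge n_0(\varphi)$,*
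$$c\Big(\frac{V(\varphi)}n\Big)^{2/(2+d)}\le\mathscr R_n(\varphi)\le\sup\mathbb E\|\hat r-r\|_\mu^2\le C\Big(\frac{V(\varphi)}n\Big)^{2/(2+d)},$$
*where the supremum is over all laws with $r\in\mathscr M(\varphi)$.*

We now let the complexity of the map vary with the sample size. Define
$$\upsilon_n(D,d):=\min\Big\{\Big(\frac{D^{p-d}}n\Big)^{2/(2+d)},\ n^{-2/(2+p)}\Big\}.$$
The two terms agree when $D^{p+2}=n$.

**Theorem 4.3.** *Let $2\le d\le p$, $D\ge1$ and $n\ge3$.*

(i) *Each of $\mathscr A_{D,d}$ and $\mathscr N_{D,d}$ contains a map $\varphi$ with $\mathscr R_n(\varphi)\ge c\,\upsilon_n(D,d)$. This remains true if $X$ is known to be uniform on $\mathscr X$.*

(ii) *If $r\in\mathscr M(\varphi)$ for some $\varphi\in\mathscr A_{D,d}\cup\mathscr N_{D,d}$, then $\mathbb E\|\hat r-r\|_\mu^2\le C\upsilon_n(D,d)$.*

(iii) *The bound in* (ii) *also holds for $\varphi\in\mathscr P_{D,d}$, unless $n/\log^2n<D^{p+2}<n$. In that window it holds with an additional factor $\log n$.*

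Thus $\upsilon_n(D,d)$ is the minimax order for all three classes, apart from the window in (iii), where we do not know whether a logarithm is needed. We make no claim about the computational cost of $\hat r$.

**Remark 4.4.** The case $d=1$ is different. Take $k=\lceil n^{1/3}\rceil$ in Proposition 4.1 and use Propositions 3.2(ii) and 3.3. If $\mathscr F$ is $\mathscr P_{D,1}$ or $\mathscr A_{D,1}$, of dimension $W$, we obtain
$$\mathscr R_n(\mathscr F)\le C\big\{n^{-2/3}+W\log(nD)/n\big\}.$$
With a single feature, the cost of complexity therefore stays additive.

## 5 Examples

### 5.1 Linear, radial and symmetric maps

The projection onto $d$ coordinates has reduced volume 1. For $\varphi(x)=\|x\|^2$, the model contains $r(x)=\|x\|/\sqrt p$. Its link is a square root, so (A1) fails, but the risk is still of order $n^{-2/3}$.

Now let $\varphi$ consist of the $p$ elementary symmetric polynomials. Its fibers are the permutation orbits, and permuting $x$ permutes the vectors $\partial_i\varphi(x)$. Hence $\Delta\circ\varphi$ is the absolute value of the Jacobian, and $V(\varphi)=1/p!$. This is the volume of the quotient, the quantity that appears in Tahmasebi and Jegelka (2023).

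### 5.2 Smooth functions

The Hölder balls considered by Paris (2013, Section 5.3) contain a nonzero multiple of every polynomial map, and rescaling a map does not change $\mathscr M(\varphi)$. By Theorem 4.3(i), for every $n$ such a ball contains a map with two-dimensional range for which $\mathscr R_n(\varphi)\ge cn^{-2/(2+p)}$. No order of smoothness of the class can therefore replace (A1).

### 5.3 Deep networks

With depth, very few parameters suffice to lose the whole benefit of the reduction.

**Proposition 5.1.** *For $2\le d\le p$ and $n\geq3$, there is a ReLU network $\varphi:\mathscr X\to\mathbb R^d$, of width at most $C$ and depth at most $C\log n$, such that $\mathscr R_n(\varphi)\ge cn^{-2/(2+p)}$. This holds with $X$ uniform.*

## 6 Proofs

We use standard properties of semialgebraic dimension and the following published results.

**(F1)** A real algebraic subset of $\mathbb R^q$, of dimension at most $d<q$ and defined by polynomials of degree at most $D$, meets at most $C_qD^{q-d}k^d$ cubes of the $1/k$-grid of $[0,1]^q$. For $k\ge D$ this is the covering form of the tube estimate of Wongkew (1993). For $k<D$ it is trivial.

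**(F2)** A semialgebraic set $T\subset\mathscr X$ of dimension at most $d$ has finite Hausdorff measure $\mathcal H^d(T)$. It meets at most $C\mathcal H^d(T)k^d+O_T(k^{d-1})$ grid cubes (Yomdin and Comte, 2004, Chapters 3 and 5).

**(F3)** Let a complex algebraic set be defined by $s$ equations of degree at most $\delta$. If one of its coordinate projections is not Zariski dense, then a nonzero polynomial of degree at most $\delta^s$ vanishes on that projection. This follows from the Bézout inequality and the degree bounds of Heintz (1983).

**(F4)** The complement of the zero set of a nonzero real polynomial of degree $\delta\geq1$ in $W$ variables has at most $6(2\delta)^W$ components. A family of $s\ge W$ polynomials of degree at most $\delta$ has at most $(8e\delta s/W)^W$ sign patterns, zeros included (Warren, 1968; Goldberg and Jerrum, 1995).

**(F5)** If $F\in C^s[0,M]$ and $D\ge s\ge2$, there is a polynomial $\tilde F$ of degree at most $D$ such that $\|F^{(i)}-\tilde F^{(i)}\|_\infty\le C_s(M/D)^{s-i}\|F^{(s)}\|_\infty$ for $i=0,1$ (DeVore and Lorentz, 1993, Chapter 8).

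### 6.1 Proof of Proposition 3.2

Suppose that $T\subset\mathscr X$ meets every fiber. Then each cube is equal or adjacent to a cube meeting $T$. Hence $\nu_k(\varphi)$ is at most the number of cubes meeting $T$.

**Proof of (i)** – Let $\varphi\in\mathscr P_{D,d}$ and fix $k$. Disjoint compact sets $\varphi(Q)$ and $\varphi(Q')$ stay disjoint under a small perturbation of $\varphi$. Therefore $\nu_k(\varphi)\le\nu_k(\varphi+A)$ for all small enough linear maps $A$.

Let $a\in\mathbb R^p$, and let $F$ be a face of $\mathscr X$ of dimension $q$, possibly $\mathscr X$ itself. If $q\le d$, put $Z_F=F$. If $q>d$, restrict the map $(\varphi+A,\langle a,\cdot\rangle)$ to the affine span of $F$, and let $Z_F$ be the set where its differential has rank at most $d$. This set is defined by minors of degree at most $pD$.

The $(d+1)\times q$ matrices of rank at most $d$ have codimension $q-d$. For each $x$, the differential is an affine surjective function of $(A,a)$. So $\{(x,A,a):x\in Z_F\}$ has codimension $q-d$, and $\dim Z_F\le d$ for almost every $(A,a)$. Choose a pair with this property for all faces, with $A$ small.

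On each fiber of $\varphi+A$, take a minimizer of $\langle a,\cdot\rangle$. It lies in the relative interior of some face $F$. It belongs to $Z_F$, since otherwise the submersion theorem would give a point of the same fiber with a smaller value. Thus $\bigcup_F(Z_F\cap F)$ meets every fiber, and (F1) gives the bound.

Now let $\varphi\in\mathscr N_{D,d}$. Each activation pattern defines a closed polytope in $\mathscr X$ on which $\varphi$ is affine. Take a vertex of a nonempty intersection of this polytope with a fiber. There, $p$ independent constraints are active, and at most $d$ of them come from the equation of the fiber. The vertex thus lies on a $d$-dimensional affine space cut out by $p-d$ of the hyperplanes of the units and of the facets of $\mathscr X$. There are at most $(D+2p)^{p-d}$ such spaces, and each meets at most $Ck^d$ cubes.

**Proof of (ii)** – A segment from a minimizer of $\varphi$ to a maximizer meets every fiber.

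**Proof of (iii)** – *Step 1: regular values.* Let $\Sigma$ be the union, over all closed faces $F$, of the images of the points of $F$ at which the differential of $\varphi$ along $F$ is not onto. This set is compact and semialgebraic, and it is null by Sard's theorem. Put $U=\varphi(\mathscr X)\setminus\Sigma$.

Let $u\in U$ and $x\in\varphi^{-1}(u)$, with $x$ in the relative interior of $F$. Move the coordinates that are fixed on $F$ slightly into $(0,1)$, and correct the others by the implicit function theorem. This shows that $x$ is a limit of points of the fiber that are interior to $\mathscr X$ and regular for $\varphi$. A smooth local section of $\varphi$ passes through each such point. Hence $U$ is open, and $\Delta$ is positive and lower semicontinuous on $U$. By compactness, $\Delta$ is also upper semicontinuous.

*Step 2: local coordinates.* For $u\in U$, choose interior points $x^1,\dots,x^d$ of the fiber and indices $i_1,\dots,i_d$ such that the matrix $A$ with columns $\partial_{i_j}\varphi(x^j)$ satisfies $|\det A|\ge\Delta(u)/2$. Let $s_j$ be a local section with $s_j(u)=x^j$. For $v$ near $u$ and small $t\in\mathbb R^d$, define
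$$v_0=v,\qquad v_j=\varphi\big(s_j(v_{j-1})+t_je_{i_j}\big),\qquad\Phi(v,t)=v_d.$$
Then $\Phi(v,0)=v$ and $\partial_t\Phi(u,0)=A$. There is an open ball $B$ centered at $u$ such that the concentric ball $3B$ lies in $U$ and:

- (a) $\Delta(u)/2\le\Delta\le2\Delta(u)$ on $3B$;
- (b) $\|A^{-1}\partial_i\varphi(x)\|_\infty\le3$ for all $i$ and all $x\in\varphi^{-1}(3B)$;
- (c) any $v,v'\in3B$ satisfy $v'=\Phi(v,t)$ for some $t$ with $\|t\|_\infty\le2\|A^{-1}(v'-v)\|_\infty$.

Property (a) is continuity. For (b), Cramer's rule and the definition of $\Delta$ give the bound 2 on the whole fiber of $u$, and compactness gives the bound 3 on nearby fibers. For (c), apply the inverse function theorem to $(v,t)\mapsto(v,\Phi(v,t))$.

Fix $\delta>0$ and put $U_\delta=\{u\in\varphi(\mathscr X):\operatorname{dist}(u,\Sigma)\ge\delta\}$. By compactness and Vitali's covering lemma, there is a finite disjoint family $\mathscr B$ of such balls whose triples cover $U_\delta$. Writing $A_B$ for the matrix attached to $B$, we get from (a)
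$$c\int_{U_\delta}\frac{\mathrm du}{\Delta(u)}\le\sum_{B\in\mathscr B}\frac{|B|}{|\det A_B|}\le CV(\varphi).\tag{6.1}$$

*Step 3: upper bound.* Tile $\mathbb R^d$ by translates of $A_B[0,1/(2k)]^d$. If $v,v'\in3B$ lie in one tile, then (c) gives $\|t\|_\infty\le1/k$. The two points used in each of the $d$ moves defining $\Phi$ can be placed in equal or touching cubes. Consequently, a cube meeting $\varphi^{-1}(v)$ and a cube meeting $\varphi^{-1}(v')$ are at graph distance at most $2d+1$. Counting tiles and using (6.1), we find that for large $k$, at most $CV(\varphi)k^d$ graph balls cover the cubes meeting $\varphi^{-1}(U_\delta)$.

For the other cubes, let $T$ be the set of lexicographic minima of the fibers. It is semialgebraic, and $\varphi$ maps it bijectively onto $\varphi(\mathscr X)$. Hence $\dim T=d$ and $\dim(T\cap\varphi^{-1}(\Sigma))<d$. Each remaining cube is equal or adjacent to a cube meeting $T_\delta=T\setminus\varphi^{-1}(U_\delta)$. By (F2),
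$$\limsup_{k\to\infty} k^{-d}\nu_k(\varphi)\le CV(\varphi)+C\mathcal H^d(T_\delta).$$
As $\delta\downarrow0$, the sets $T_\delta$ decrease to $T\cap\varphi^{-1}(\Sigma)$, so the last term tends to 0.

*Step 4: lower bound.* Fix $V'<V(\varphi)$ and take $\delta$ such that $\int_{U_\delta}\mathrm du/\Delta(u)\ge V'$. Pack each $B\in\mathscr B$ with disjoint sets $z+A_B(-\varepsilon,\varepsilon)^d$, and attach to each of them the function
$$b(x)=\big(\varepsilon-\|A_B^{-1}(\varphi(x)-z)\|_\infty\big)_+.$$
These functions are constant on the fibers, have pairwise product zero, and each attains the value $\varepsilon$. By (b) and the convexity of $\mathscr X$, they are $3\sqrt p$-Lipschitz. By (6.1), their number satisfies
$$N\ge cV'\varepsilon^{-d}\quad\text{for all small enough }\varepsilon.\tag{6.2}$$
Take $\varepsilon=4p(4p+3)/k$. By (2.1), the cubes of one graph ball cannot contain maximizers of two of these functions. Therefore $\nu_k(\varphi)\ge N$, and we let $V'\uparrow V(\varphi)$. Together with (i), this also shows that $V(\varphi)$ is finite. □

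### 6.2 Proof of Proposition 3.3

Parametrize $\mathscr F$ linearly by $a\in\mathbb R^W$. Put
$$P_a(x,x')=\|\varphi_a(x)-\varphi_a(x')\|^2,\qquad h_{Q,Q'}(a)=\min_{Q\times Q'}P_a.$$
The functions $h_{Q,Q'}$ are continuous. Given $a$, take $\tau>0$ below all the nonzero values $h_{Q,Q'}(a)$. Then $\Gamma_k(\varphi_a)$ is determined by the signs of the numbers $h_{Q,Q'}(a)-\tau$, and these signs are constant near $(a,\tau)$. It is therefore enough to count the sign patterns that occur on open subsets of $\mathbb R^{W+1}$.

If $h_{Q,Q'}(a)=\tau$, then $\tau$ is a critical value of $P_a$ on the affine span of a face of $Q\times Q'$, possibly a vertex. With coordinates $y$ on this span, consider the complex solutions $(a,\tau,y)$ of
$$P_a(y)=\tau,\qquad\nabla_yP_a(y)=0.$$
These are at most $2p+1$ equations of degree at most $2D+2$. A complex polynomial has finitely many critical values, so the projection to $(a,\tau)$ has dimension at most $W$. By (F3), a nonzero polynomial of degree at most $(2D+2)^{2p+1}$ vanishes on it. Its real or its imaginary part is a nonzero real polynomial vanishing at the real points of the projection.

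The product of these polynomials over all pairs of cubes and all faces has degree at most $9^pk^{2p}(2D+2)^{2p+1}$. The sign pattern is constant on each component of the complement of its zero set, and every nonempty open set meets that complement. The first bound follows from (F4).

For networks, $Q$ and $Q'$ are joined if and only if, for one of the $4^D$ pairs of activation patterns, a certain system of at most $CD$ linear inequalities in $(x,x')$ is feasible. Its coefficients have degree at most 2 in the network parameters, of which there are at most $CD$. The solution set is bounded, so it is nonempty exactly when it has a vertex. By Cramer's rule, this is decided by the signs of minors of order at most $2p+1$. The graph is thus determined by the signs of at most $k^{2p}4^D(CD)^{2p+1}$ polynomials of degree at most $4p+2$. We conclude by (F4). □

### 6.3 Proof of Theorem 3.1

The upper bounds follow from Proposition 3.2, and a coordinate projection gives $V_{D,d}\ge1$. It remains to prove the lower bound for $d\ge2$ and large $D$.

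Put $q=p-d+2$. Let $m$ be a power of two and $4m\le M\le6m$. Call a continuous map $\psi=(\psi_1,\psi_2):[0,M]^q\to\mathbb R^2$ *$m$-separating* if its domain contains $m^q$ disjoint open unit balls $B(z_j,1)$, labelled by distinct integers $\lambda_j$, such that:

- $\psi_1\ge4/5$ outside the balls;
- $\psi$ is $3q$-Lipschitz on each ball;
- $\big\|\psi(z_j+w)-(\|w\|^2,\lambda_j+w_1)\big\|_\infty\le1/20$ for $\|w\|<1$.

To such a map we associate
$$\varphi(x)=\big(x_1,\dots,x_{d-2},\ M^{-1}\psi(Mx_{d-1},\dots,Mx_p)\big).\tag{6.3}$$
The function $\psi_2$ tells the balls apart. It may be very steep between them, but $\psi_1$ allows the link to ignore that region. This is where two features are needed.

**Proposition 6.1.** *There is $\Lambda$, depending only on $p$, such that an additive $m$-separating polynomial map of degree at most $D$ exists whenever $D\ge\Lambda m$.*

**Proof** – For an integer $0\leq j<m$ with binary expansion $\sum_l\epsilon_l2^l$, put $\ell(j)=\sum_l\epsilon_l2^{ql}$. The integers
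$$\lambda_{j_1,\dots,j_q}=\sum_{i=1}^q2^{i-1}\ell(j_i)$$
are distinct, since their binary digits interleave those of $j_1,\dots,j_q$. For $j\ge1$, let $2^{v(j)}$ be the largest power of two dividing $j$. Then
$$0<\ell(j)-\ell(j-1)\le2^{qv(j)}.$$
Large increments are rare, so we can give them extra room. Define
$$t_0=2,\qquad t_j=t_{j-1}+4+2^{v(j)/2},\qquad M=t_{m-1}+2.$$
At most $m2^{-v-1}$ indices $j<m$ have $v(j)=v$. Hence
$$4m\le M\le4m+\frac m2\sum_{v\ge0}2^{-v/2}\le6m.$$

Fix a smooth function $\omega$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Fix also a smooth $\chi:\mathbb R\to[0,1]$, equal to 1 on $[-1,1]$ and supported in $(-2,2)$. On $[0,M]$, set
$$S(t)=\sum_{j=1}^{m-1}\big(\ell(j)-\ell(j-1)\big)\,\omega\Big(\frac{t-t_{j-1}-2}{2^{v(j)/2}}\Big),$$
$$G(t)=2+\sum_{j=0}^{m-1}\chi(t-t_j)\big((t-t_j)^2-2\big),\qquad H(t)=\sum_{j=0}^{m-1}\chi(t-t_j)(t-t_j).$$
For $|t-t_j|\le1$, these functions equal $\ell(j)$, $(t-t_j)^2$ and $t-t_j$ respectively. Outside these intervals, $G\ge1$.

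The transitions of $S$ occur on disjoint intervals. On the $j$-th one,
$$|S^{(2q)}|\le2^{qv(j)}\big(2^{-v(j)/2}\big)^{2q}\|\omega^{(2q)}\|_\infty=\|\omega^{(2q)}\|_\infty.$$
So the derivatives of order $2q$ of $S$, $G$ and $H$ are all bounded independently of $m$. By (F5), if $D\ge\Lambda m$ with $\Lambda$ large enough, there are polynomials $\tilde S,\tilde G,\tilde H$ of degree at most $D$ that approximate these functions and their first derivatives within $2^{-q}/40$. Then
$$\psi(z)=\Big(\sum_{i=1}^q\tilde G(z_i),\ \ \tilde H(z_1)+\sum_{i=1}^q2^{i-1}\tilde S(z_i)\Big)$$
is $m$-separating, with centers $(t_{j_1},\dots,t_{j_q})$ and labels $\lambda_{j_1,\dots,j_q}$. Indeed, the same formula without tildes equals $(\|w\|^2,\lambda+w_1)$ on each ball, and has first coordinate at least 1 elsewhere. The approximation changes each coordinate, and each gradient, by at most $1/20$. □

For $D\ge\Lambda$, let $m$ be the largest power of two with $\Lambda m\le D$. The map (6.3) then belongs to $\mathscr A_{D,d}$. By Lemma 7.3(i), its image contains a set $E$ with $|E|\ge cm^{p-d}$, and its differential is bounded by $C$ on all of $\varphi^{-1}(E)$. So $\varphi$ has rank $d$ and $\Delta\le C$ on $E$. Therefore $V(\varphi)\ge cD^{p-d}$. □

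### 6.4 Proof of Proposition 4.1

Let $\Gamma=\Gamma_k(\varphi)$. For each part, evaluate $r$ at a point of the central cube of the corresponding graph ball, and round towards zero to a multiple of $1/k$. By (2.1), this value is within $\kappa/k$ of $r$ on every closed cube of the part. We obtain $g\in\mathscr S(\Gamma)$ with $\|g-r\|_\infty\le\kappa/k$.

Join two parts when they contain touching cubes. The resulting graph is connected. Choosing the values of a function successively along a spanning tree gives
$$\operatorname{Card}\mathscr S(\Gamma)\le(2k+1)(4\kappa+1)^{\nu_k(\varphi)}.$$
Hence
$$\log\frac1{w(g)}\le C\big\{\nu_k(\varphi)+\log(jk)\big\}+\log\operatorname{Card}\mathscr G_k(\mathscr F_j),$$
and Lemma 7.1 completes the proof. □

### 6.5 Proof of Theorem 4.2

Put $\varepsilon=(V(\varphi)/n)^{1/(2+d)}$. For the upper bound, take $k=\lceil1/\varepsilon\rceil$ in Proposition 4.1. By Proposition 3.2(iii), $\nu_k(\varphi)\le Cn\varepsilon^2$ for large $n$. By Proposition 3.3, the other terms in the numerator are $O_\varphi(\log n)=o(n\varepsilon^2)$.

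For the lower bound, take the functions counted in (6.2), with $V'=V(\varphi)/2$. Let $\mu$ be uniform on a set consisting of one maximizer of each. Each function then has squared norm $\varepsilon^2/N$, and $n\varepsilon^2=V(\varphi)\varepsilon^{-d}\le CN$. Lemma 7.2 applies. □

### 6.6 Proofs of Theorem 4.3 and Proposition 5.1

**Proof of (i)** – We first build separating networks. Take $M=4m$ and $t_j=4j+2$ for $0\le j<m$. Let $\gamma$ be the piecewise linear interpolant of $\min(t^2,1)$ on $[0,\infty)$, with knots at the multiples of $1/(3q)$. Its error is at most $1/(36q^2)$, and its slope is at most 2. Let $S$ be any continuous function equal to $j$ on $[4j,4j+3]$ for $0\le j<m$. Then
$$\psi(z)=\Big(\sum_{i=1}^q\gamma\big(\min_j|z_i-t_j|\big),\ \ z_1-2+4\sum_{i=2}^qm^{i-1}S(z_i)\Big)\tag{6.4}$$
is $m$-separating, with labels $4\sum_im^{i-1}j_i$. Taking $S$ linear in the gaps, we can realize $\psi$ with one hidden layer of at most $\Lambda m$ units, after increasing $\Lambda$ if necessary.

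Put $D_*=\min\{D,n^{1/(2+p)}\}$, so that $\upsilon_n(D,d)=(D_*^{p-d}/n)^{2/(2+d)}$. If $D_*\ge\Lambda$, let $m$ be the largest power of two with $\Lambda m\le D_*$. Lemma 7.3(ii), applied to the map of Proposition 6.1 and to (6.4), gives the result.

If $D_*<\Lambda$, let $\varphi$ be the projection onto the first $d$ coordinates. Apply Lemma 7.2 to the functions $\operatorname{dist}(\varphi(\cdot),I^c)$, where $I$ runs over the open grid cubes of $[0,1]^d$ of side $1/\lceil n^{1/(2+d)}\rceil$. This gives the lower bound $cn^{-2/(2+d)}\ge c\,\upsilon_n(D,d)$.

**Proof of (ii) and (iii)** – We always have $r\in\mathscr M(\mathrm{id})$ and $\nu_k(\mathrm{id})\le k^p$. So Proposition 4.1 gives the bound $Cn^{-2/(2+p)}$, and we may assume $D^{p+2}<n$. Take $k=\lceil(n/D^{p-d})^{1/(2+d)}\rceil$, which is at least $D$. Then
$$k^{-2}+D^{p-d}k^d/n\le C\upsilon_n(D,d).$$
By Propositions 3.2(i) and 4.1, it remains to compare $\log\operatorname{Card}\mathscr G_k$ with $D^{p-d}k^d$.

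For $\mathscr A_{D,d}$, which has dimension at most $CD$, and for $\mathscr N_{D,d}$, Proposition 3.3 gives $\log\operatorname{Card}\mathscr G_k\le Ck^2$. This is enough because $d\ge2$.

For $\mathscr P_{D,d}$ it gives $CD^p\log n$, which is at most $CD^{p-d}k^d\log n$. If moreover $D^{p+2}\log^2n\le n$, then
$$k^d\ge D^d(\log n)^{2d/(2+d)}\ge D^d\log n,$$
and the additional logarithm disappears. □

**Proof of Proposition 5.1** – Let $m=2^J$ be the largest power of two not exceeding $n^{1/(2+p)}$. We compute (6.4) by the standard devices of folding (see Telgarsky, 2016) and digit extraction.

Applying the maps $t\mapsto|t-2^l|$ for $l=J+1,J,\dots,1$ computes $\min_j|t-t_j|$ on $[0,4m]$. Next, put $\sigma(t)=t_+-(t-1)_+$ and apply the maps
$$t\mapsto t-2^{l+2}\sigma(t-2^{l+2}+1),\qquad l=J-1,\dots,0.$$
Their composition $h$ equals $t-4j$ on $[4j,4j+3]$, so we may take $S(t)=(t-h(t))/4$. Thus (6.3) is a network of width at most $C$ and depth at most $C(J+1)$. Lemma 7.3(ii) gives the result. □

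## 7 Technical results

The first lemma is a version of the bound of Barron (1991).

**Lemma 7.1.** *The estimate* (4.1) *satisfies, for every $g$ with $w(g)>0$,*
$$\mathbb E\|\hat r-r\|_\mu^2\le2\|g-r\|_\mu^2+\frac{64}n\log\frac1{w(g)}.$$

**Proof** – Put $Z_i(g)=(Y_i-g(X_i))^2-(Y_i-r(X_i))^2$. Then $|Z_i(g)|\le4$, $\mathbb EZ_i(g)=\|g-r\|_\mu^2$ and $\mathbb EZ_i(g)^2\le16\|g-r\|_\mu^2$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, we get $\mathbb Ee^{-Z_i(g)/32}\le e^{-\|g-r\|_\mu^2/64}$. Therefore
$$\mathbb E\sum_gw(g)\exp\Big(\frac n{64}\|g-r\|_\mu^2-\frac1{32}\sum_iZ_i(g)\Big)\le1.$$
Keeping only the term $g=\hat r$ and applying Jensen's inequality gives
$$\frac n{64}\mathbb E\|\hat r-r\|_\mu^2\le\mathbb E\Big[\frac1{32}\sum_iZ_i(\hat r)+\log\frac1{w(\hat r)}\Big].$$
By (4.1), the bracket does not decrease when $\hat r$ is replaced by a fixed $g$. □

**Lemma 7.2.** *Let $K\ge1$ and $0<\varepsilon\le1$. Let $b_1,\dots,b_N:\mathscr X\to[0,\varepsilon]$ be $K$-Lipschitz and constant on the fibers of $\varphi$, with $b_ib_j=0$ for $i\ne j$. Suppose that $\|b_j\|_\mu^2\ge\varepsilon^2/(KN)$ for all $j$, and that $n\varepsilon^2\le KN$. Then $\mathscr R_n(\varphi)\ge c_K\varepsilon^2$, even if the design is known to be $\mu$.*

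**Proof** – Since $\sum_j\|b_j\|_\mu^2\le\varepsilon^2$, the set $J$ of indices with $\|b_j\|_\mu^2\le2\varepsilon^2/N$ has at least $N/2$ elements. For $\theta\in\{0,1\}^J$, the function
$$r_\theta=\frac1{2K}\sum_{j\in J}\theta_jb_j=\frac1{2K}\max_{j\in J}\theta_jb_j$$
belongs to $\mathscr M(\varphi)$ and takes values in $[0,1/2]$. Let $Y\in\{-1,1\}$ have conditional mean $r_\theta(X)$. If $\theta$ and $\theta'$ differ in one coordinate, the Kullback divergence between the laws of the samples is at most $\frac43n\|r_\theta-r_{\theta'}\|_\mu^2\le2/3$. The loss splits over the disjoint sets $\{b_j>0\}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) therefore bounds the risk from below by
$$cK^{-2}\sum_{j\in J}\|b_j\|_\mu^2\ge cK^{-3}\varepsilon^2.\qquad\square$$

**Lemma 7.3.** *Let $\psi$ be $m$-separating, let $\varphi$ be given by* (6.3)*, and let $\mu$ be uniform on $\mathscr X$.*

(i) *There is a set $E\subset\varphi(\mathscr X)$, a disjoint union of boxes with sides at least $1/(12m)$, such that $|E|\ge cm^{p-d}$. The map $\varphi$ is $C$-Lipschitz near each point of $\varphi^{-1}(E)$, and $\mu(\varphi^{-1}(I))\ge cm^{d-p}|I|$ for every box $I\subset E$.*

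(ii) *For $n\ge m^{p+2}$, we have $\mathscr R_n(\varphi)\ge c(m^{p-d}/n)^{2/(2+d)}$, even if the design is known to be $\mu$.*

**Proof of (i)** – The squares $\Pi_j=[\frac14,\frac34]\times[\lambda_j-\frac14,\lambda_j+\frac14]$ are disjoint. Put
$$E=[0,1]^{d-2}\times M^{-1}\bigcup_j\Pi_j.$$
Then $|E|=m^q/(4M^2)\ge cm^{p-d}$. Since $\psi_1\ge4/5$ outside the balls, every preimage of a square lies in one of the open balls. This gives the local Lipschitz bound.

Fix $j$ and $y\in\mathbb R^{q-2}$ with $\|y\|\le1/8$. Consider the map
$$(w_1,w_2)\mapsto\psi\big(z_j+(w_1,w_2,y)\big),\qquad(w_1,w_2)\in[-\tfrac13,\tfrac13]\times[0,\tfrac9{10}].$$
Its argument stays in $B(z_j,1)$, because $\frac19+\frac{81}{100}+\frac1{64}<1$. Its first coordinate is below $1/4$ when $w_2=0$, and above $3/4$ when $w_2=9/10$. Its second coordinate is below $\lambda_j-1/4$ when $w_1=-1/3$, and above $\lambda_j+1/4$ when $w_1=1/3$. By the Poincaré–Miranda theorem, its image contains $\Pi_j$. In particular, $E\subset\varphi(\mathscr X)$.

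This planar map is $3q$-Lipschitz, so the preimage of a rectangle $I'\subset\Pi_j$ has area at least $|I'|/(3q)^2$. Integrating over $y$ gives $|\psi^{-1}(I')|\ge c|I'|$. After the rescaling in (6.3), we obtain
$$\mu(\varphi^{-1}(I))\ge cM^{2-q}|I|\ge cm^{d-p}|I|.$$

**Proof of (ii)** – Put $\varepsilon=\frac1{12}(m^{p-d}/n)^{1/(2+d)}$, which is at most $1/(12m)$. The set $E$ contains $N\ge cm^{p-d}\varepsilon^{-d}\ge cn\varepsilon^2$ disjoint open cubes $I$ of side $\varepsilon$. Define $b_I(x)=\operatorname{dist}(\varphi(x),I^c)$.

By (i), this continuous function is locally $C$-Lipschitz wherever it is positive. It is therefore $C$-Lipschitz on the convex set $\mathscr X$. Applying (i) to the concentric cube of side $\varepsilon/2$ gives
$$\|b_I\|_\mu^2\ge c\,\varepsilon^{2+d}m^{d-p}\ge c\,\varepsilon^2/N.$$
Lemma 7.2 completes the proof. □

## References

Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*. Vol. 50, pp. 285-314.

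Barron, A.R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, pp. 561-576. Kluwer.

Cloninger, A. and Klock, T. (2021). A deep network construction that adapts to intrinsic dimensionality beyond the domain. *Neural Networks*. Vol. 141, pp. 404-419.

DeVore, R.A. and Lorentz, G.G. (1993). *Constructive Approximation*. Springer.

Goldberg, P.W. and Jerrum, M.R. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*. Vol. 18, pp. 131-148.

Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*. Vol. 24, pp. 239-277.

Juditsky, A.B., Lepski, O.V. and Tsybakov, A.B. (2009). Nonparametric estimation of composite functions. *The Annals of Statistics*. Vol. 37, pp. 1360-1404.

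Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: Formulation and estimation. *The Annals of Statistics*. Vol. 41, pp. 221-249.

Lerario, A., Rizzi, L. and Tiberio, D. (2024). Quantitative approximate definable choices. arXiv:2409.14869.

Paris, Q. (2013). Dimension reduction for regression over a general class of functions. Preprint, hal-00785643v1.

Paris, Q. (2014). Minimax adaptive dimension reduction for regression. *Journal of Multivariate Analysis*. Vol. 128, pp. 186-202.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*. Vol. 48, pp. 1875-1897.

Tahmasebi, B. and Jegelka, S. (2023). The exact sample complexity gain from invariances for kernel regression. arXiv:2303.14269.

Telgarsky, M. (2016). Benefits of depth in neural networks. *Conference on Learning Theory*, pp. 1517-1539.

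Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Warren, H.E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*. Vol. 133, pp. 167-178.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Mathematical Journal*. Vol. 1, pp. 514-517.

Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics*. Vol. 159, pp. 177-184.

Wu, Y. and Maggioni, M. (2026). The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics, Vol. 1834. Springer.
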